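# Unsupervised Multi-Agent Reinforcement Learning without Bad Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents can be pre-trained without rewards by maximizing the entropy of the states that its members visit. When the agents affect each other's dynamics and see only their own states, little is known about how much entropy this achieves. We give a guarantee for *monotone* Markov games, in which an additional agent can make actions available to the others but never takes them away, as in door-and-switch tasks. The coupling may be strong and discontinuous. We add a small logarithmic barrier to the single-trial mixture entropy and train on random sub-teams. Then *every* equilibrium of $M$ decentralized agents is within $\tilde O(NST/M)$ of the entropy of the best centralized team of $N$ agents, where $S$ is the number of local states and $T$ is the horizon. In particular, in any fixed game, all equilibria become globally optimal as the team grows. Up to logarithmic factors, no decentralized policy has a better worst-case rate. We also attain the rate in polynomial time in an unknown game, and we prove a tight zero-shot guarantee for all monotone downstream tasks.

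## 1 Introduction

State entropy maximization (Hazan et al., 2019) is a standard way to pre-train a policy before its task is known. Zamboni et al. (2025) brought it to multi-agent reinforcement learning and singled out the *mixture entropy*, the entropy of the pooled visits of all agents in one episode. Their main experiment is the *secret room* (Liu et al., 2021), where a door stays open only while someone stands on a switch. Agents trained on the mixture entropy learn to divide this work without seeing each other's positions.

The available theory does not explain this. The convergence result of Zamboni et al. concerns infinitely many trials, policies that observe the joint state, and a convexity assumption on the induced distributions. They note that no guarantee is known for decentralized-information policies, and they suggest that simple independent learning may suffice once agents are numerous relative to states. The obstacle is that nobody gains from holding a switch until someone tries the door, and nobody gains from trying the door until someone holds the switch. For the unmodified objective, we show that this deadlock can survive even with exponentially many agents. We then show how to remove it.

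> **Research Questions:**
>
> (**Q1**) For which coupled dynamics, and which objective, can decentralized pre-training have a global guarantee?
>
> (**Q2**) How far are its equilibria from the centralized optimum, and can any decentralized team do better?
>
> (**Q3**) Can such a team be learned efficiently in an unknown game?
>
> (**Q4**) What does pre-training guarantee for downstream tasks?

**Content Outline and Contributions.** Section 3 answers (**Q1**) with monotone games and a modified mixture entropy. Section 4 answers (**Q2**) with our main result, a bound on all equilibria, and a matching lower bound. Section 5 answers (**Q3**) with a polynomial-time algorithm that returns deterministic Markovian policies. Section 6 answers (**Q4**): with no fine-tuning, the pre-trained team competes with a smaller centralized team that knows the task. Appendix A shows what fails when an ingredient is removed, and Appendix B contains the proofs.

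## 2 Preliminaries

**Notation.** We write $[M]=\{1,\dots,M\}$, $H$ for Shannon entropy in nats, and $h$ for binary entropy. Throughout, $M$ is the size of the decentralized team and $L:=\log_2(1+M)$. A *profile* is a nonnegative array $n=(n_t(s))_{t\in[T],s\in\mathcal S}$, integer-valued unless we say otherwise. Profiles are ordered coordinatewise. The symbol $\tilde O$ hides logarithmic factors.

**Interaction Protocol.** The agents share a local state space $\mathcal S$ of size $S$ and an action space $\mathcal A$ of size $A$, which contains a default action $\bot$. Initial states are drawn independently from $\mu$. Let $n_t(s)$ be the number of agents in $s$ at time $t$. A rule $O_t(n)\subseteq\mathcal S\times\mathcal A$ specifies the *open* pairs. It depends only on $n_1,\dots,n_t$ and always contains $\mathcal S\times\{\bot\}$.

An agent that plays an open pair $(s,a)$ moves according to $P_t(\cdot\mid s,a)$. Otherwise it is *blocked* and moves according to $P_t(\cdot\mid s,\bot)$. These moves are conditionally independent. Teams of any size can play the same game.

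**Policies.** A *centralized* policy chooses all actions from the full joint history. We may assume that it is never blocked, since it can substitute $\bot$. Let $\Pi$ be the set of deterministic *decentralized* policies, which map an agent's own state history to an action. Such a policy is *Markovian* if it uses only the time and the current state. A *team policy* is a distribution $\sigma$ on $\Pi^M$. Product distributions correspond to independently randomizing agents.

**Induced Distributions.** The empirical mixture distribution $\tilde d_1$ of an episode is the distribution of the state of a uniformly random agent at a uniformly random time. The single-trial and infinite-trials objectives of Zamboni et al. (2025) are
$$\tilde\zeta_1=\mathbb E\,H(\tilde d_1)\ \le\ \tilde\zeta_\infty=H(\mathbb E\,\tilde d_1).$$
We evaluate decentralized teams by the smaller quantity and compare them with the larger one:
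$$\mathrm{OPT}_N:=\sup\{\tilde\zeta_\infty(\pi):\ \pi\text{ is a centralized policy for }N\text{ agents}\}.$$

## 3 Problem Formulation

> (**Q1**) *For which coupled dynamics, and which objective, can decentralized pre-training have a global guarantee?*

**Assumption 3.1 (Monotonicity).** If $n\le n'$, then $O_t(n)\subseteq O_t(n')$ for all $t$.

We call such a game *monotone*. The secret room, with a common starting cell, is monotone. So are games with doors that need several agents or several switches, latches that stay open, and chains of such mechanisms. We assume neither continuity nor diminishing returns. These games can be hard for small teams: if a door needs a hidden set of $N$ out of $2N$ switches, then $N$ agents must try exponentially many configurations.

**Score.** For a real profile $n$, let $x(n)(s)=\frac1{MT}\sum_t n_t(s)$, and define
$$U(x)=\sum_s x(s)\log\frac e{x(s)},\qquad B(n)=\sum_{t,s}\log_2(1+n_t(s)),\qquad \Phi(n)=U(x(n))+\frac\Lambda M B(n).$$
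For a full team, $x(n)=\tilde d_1$ and $U(x(n))=1+H(\tilde d_1)$. The barrier $B$ rewards sparsely occupied time-state pairs, with weight set by $\Lambda\ge0$. On profiles with at most $M$ agents per time step, $\Phi$ is nondecreasing and $B\le STL$.

**Objective.** For $I\subseteq[M]$, let $n^I$ be the profile of an episode played only by the agents in $I$, in which a blocked agent is removed for the rest of the episode. The common objective is
$$J(\pi)=\sum_{m=1}^M\frac1m\,\mathbb E\,\Phi(n^{I_m}),\tag{1}$$
where $I_m$ is a uniformly random set of $m$ agents. Up to normalization, $J$ is the expected score of one trial of a random sub-team. Sub-teams and removal are used only in training. All guarantees below concern the full team in the original game.

**Definition 3.2 (Equilibria).** A team policy $\sigma$ is an *$\varepsilon$-equilibrium* if
$$\mathbb E_{\pi\sim\sigma}J(\pi)\ \ge\ \mathbb E_{\pi\sim\sigma}J(\pi',\pi^{-i})-\varepsilon/M\qquad\text{for all }i\in[M],\ \pi'\in\Pi.$$
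It is a *Markovian $\varepsilon$-equilibrium* if this holds for all Markovian $\pi'$.

These are coarse correlated equilibria. They include all Nash equilibria, the end points of better-response dynamics, and the time-averaged play of independent learners whose average regret is at most $\varepsilon/M$.

## 4 A Formal Characterization of the Equilibria

> (**Q2**) *How far are the equilibria from the centralized optimum, and can any decentralized team do better?*

**Theorem 4.1 (No Bad Equilibria).** *Consider any monotone game. Let $K\ge N\ge1$ and $\Lambda=2KL$. Every $\varepsilon$-equilibrium $\sigma$ satisfies*
$$\tilde\zeta_1(\sigma)\ \ge\ \mathrm{OPT}_N-\frac{4KSTL^2}{M}-\varepsilon .$$
*Every Markovian $\varepsilon$-equilibrium satisfies the same bound with an additional loss of $NSTL/K$.*

Taking $K=N$ gives the rate $\tilde O(NST/M)$. For Markovian equilibria and $M\ge N$, taking $K=\sqrt{NM}$ gives $\tilde O(ST\sqrt{N/M})$. The bounds do not depend on the number of actions, the complexity of the rule $O$, or any reachability or distribution-mismatch coefficient.

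The proof lets one agent privately simulate a centralized team and imitate a random member. Two observations make this deviation effective.

*(i)* The imitation can fail only after the simulated team first outnumbers the real one in some state. If $u$ real agents are there, the imitator is there with probability at least $(1+u)/N$, and the barrier pays it at least $1/(1+u)$. Its expected bonus is therefore at least $1/N$, however many agents the door needs.

*(ii)* Joining a sub-team of $m$ agents increases $U$ by roughly $(\mathrm{OPT}_N+\log(M/m))/M$ or more. The average of $\log(M/m)$ tends to $1$, which cancels the constant in $U=1+H$. This is why no constant loss remains.

The theorem also compares teams of equal size. Say that a game has *thresholds at most $k$* if $O$ depends only on the truncated counts $\min\{n_t(s),k\}$, where $k\ge1$.

**Corollary 4.2 (Global Optimality).** *Fix a monotone game.*

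*(a) Let $K=\sqrt M$ and $\Lambda=2KL$, and let $\sigma_M$ be any Markovian $\varepsilon_M$-equilibrium with $\varepsilon_M\to0$. Then $\mathrm{OPT}_M-\tilde\zeta_1(\sigma_M)\to0$ as $M\to\infty$.*

*(b) If the thresholds are at most $k$, then for a suitable $K$ every $\varepsilon$-equilibrium satisfies*
$$\mathrm{OPT}_M-\tilde\zeta_1(\sigma)\le\tilde O\big(ST\sqrt{k/(pM)}\big)+\varepsilon .$$
*Here $p>0$ is a reachability constant of the game, defined in Appendix B.3. It equals $1$ if the game is deterministic.*

Theorem 4.1 is informative once $M$ is somewhat larger than $NST$. The next result shows that decentralization itself forces this.

**Theorem 4.3 (Matching Lower Bound).** *There is a universal $c_0>0$ with the following property. Let $N\ge2$ and $\ell=\lceil4\log_2(M+T)\rceil$. Suppose that $T\ge64\ell$ and that $S\ge10\ell$ is a multiple of $5$. Then there is a monotone game with thresholds at most $1$ in which every decentralized team of $M$ agents has*
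$$\tilde\zeta_\infty\ \le\ \mathrm{OPT}_N-c_0\min\Big\{1,\frac{NST}{M\ell}\Big\}.$$
*This holds even if the agents know the game, share randomness, and observe the open sets.*

Thus, up to logarithmic factors, the worst equilibrium of (1) has the same worst-case guarantee as the best decentralized policy.

**Remark 1.** Without the barrier, without random sub-teams, or without monotonicity, the loss can be $\Omega(\log S)$ (Appendix A). This is the largest possible order.

**Remark 2.** The argument also covers linear rewards $r\in[0,1]^{\mathcal S}$. Take $U(x)=\langle r,x\rangle$ and use $r$ in place of $b_w$ in Appendix B. The bounds of Theorem 4.1 then hold for the average reward per agent and step.

## 5 An Algorithm for Unknown Monotone Games

> (**Q3**) *Can such a team be learned efficiently in an unknown game?*

A best response to $J$ is a partially observed control problem, so Theorem 4.1 does not by itself give an efficient algorithm. We avoid this problem by recruiting agents one at a time and restricting each to actions that its predecessors reliably keep open. The learner does not know $\mu$, $P$ or $O$. During training it can run between $0$ and $M$ agents, and it observes their states and the open sets.

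For a real profile $w$, define the intrinsic reward
$$r^w_t(s)=\frac{b_w(s)}T+\frac{\Lambda}{1+w_t(s)},\qquad b_w(s)=-\log\Big(x(w)(s)+\frac1M\Big).\tag{2}$$

> **Algorithm: Sequential Recruitment**
>
> Initialize the certified sets $R_t=\mathcal S\times\{\bot\}$. For $m=0,\dots,M-1$:
>
> 1. Run $\pi^1,\dots,\pi^m$ for $Q$ episodes, and let $\hat w$ be the average profile. Call an episode *clean* if all of $R_t$ is open at every time $t$.
> 2. Add to each $R_t$ every pair that was open at time $t$ in all clean episodes.
> 3. While the first $m$ agents keep playing, let agent $m+1$ learn a Markovian policy $\pi^{m+1}$ for the reward $r^{\hat w}$, using a single-agent algorithm restricted to $R$.
>
> Output $(\pi^1,\dots,\pi^M)$.

**Theorem 5.1 (Efficient Pre-Training).** *Let $1\le K\le M$ and $\beta\in(0,1/2)$. There are $C=O(\log(SATM/\beta))$ and $Q$ such that the algorithm, with $\Lambda=4CKL$, uses $\mathrm{poly}(S,A,T,M,1/\beta)$ episodes and time. In any monotone game, with probability at least $1-\beta$, its output satisfies*
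$$\tilde\zeta_1\ \ge\ \mathrm{OPT}_N-\frac{9CKSTL^2}{M}\qquad\text{for all }N\le K .$$

The algorithm never estimates the rule $O$, whose description may be exponentially long.

**Limitations.** The results concern large teams and give no useful bound for two agents. Monotonicity excludes collisions and competition for resources. We also do not prove convergence of the trust-region method of Zamboni et al. (2025), since a stationary point of a restricted parametrization need not satisfy Definition 3.2.

## 6 Guarantees for Downstream Tasks

> (**Q4**) *What does pre-training guarantee for downstream tasks?*

A *monotone task* is a nondecreasing function $f$ from profiles to $[0,1]$. Examples are reaching a goal, occupying several places at once, and visiting places in a given order. Let $V_N(f)$ be the best expected value of $f$ for a centralized team of $N$ agents that knows $f$. Let $n$ be the profile of one episode of the pre-trained team.

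**Theorem 6.1 (Zero-Shot Performance).** *In a monotone game, the following hold simultaneously for all monotone tasks $f$ and all $N\le K$.*

*(a) With $\Lambda=2KL$, every $\varepsilon$-equilibrium has $\mathbb Ef(n)\ge V_N(f)-(1+\varepsilon)N/K-4NSTL/M$.*

*(b) With probability at least $1-\beta$, the algorithm's output has $\mathbb Ef(n)\ge V_N(f)-N/K-9CNSTL/M$.*

*Conversely, the game of Theorem 4.3 has a goal-reaching task on which every decentralized team of $M$ agents falls short of $V_N(f)$ by at least $c_0\min\{1,NST/(M\ell)\}$.*

With $K=M$ and $\varepsilon\le1$, the loss is $\tilde O(NST/M)$. The converse applies even to agents trained on the task. In the worst case, therefore, not knowing the task costs only a logarithmic factor in team size.

## 7 Related Works

**State Entropy Maximization.** Zamboni et al. (2025) is the closest work and the source of the objectives. Mutti et al. (2022) study the single-trial problem for one agent. De Paola et al. (2025) and Barnea et al. (2026) study exploration by agents that do not affect each other's dynamics. Building a mixture by repeated linearization goes back to Hazan et al. (2019). Li et al. (2024) use a logarithmic barrier on expected occupancies for single-agent exploration. Step 2 of our algorithm is the elimination rule for conjunctions of Valiant (1984).

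**Decentralized Policy Optimization.** Leonardos et al. (2022) and Barakat et al. (2026) prove convergence to Nash equilibria, which need not be globally optimal. Zhang et al. (2026) exhibit such failures for decentralized policies. Chen et al. (2026) and Zolfimoselo et al. (2026) optimize agents sequentially and obtain multiplicative guarantees for submodular rewards under decoupled dynamics. Mondal et al. (2022) show that near-optimal local policies exist under Lipschitz mean-field coupling. To our knowledge, no earlier result bounds all decentralized equilibria against a centralized optimum under discontinuous coupling.

**Games and Distributed Systems.** Objective (1) is the potential of Hart and Mas-Colell (1989) for the Shapley value, which Marden and Wierman (2013) use for utility design. Summing one deviation per player is the method of Vetta (2002) and Roughgarden (2015), and privately sampling other players' information appears in Syrgkanis and Tardos (2013). Comparing with a benchmark that has fewer resources follows Roughgarden and Tardos (2002). Guarantees of this kind for common objectives typically need submodularity, which doors violate; here the barrier takes its place. Transitions enabled by another agent's presence also define immediate observation Petri nets, whose reachability is studied by Esparza et al. (2019).

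## 8 Conclusions and Perspectives

When agents can only help one another, two changes to the mixture entropy remove its bad equilibria in large teams. The resulting guarantee holds in a single trial, is optimal up to logarithmic factors, can be attained in polynomial time, and transfers to downstream tasks. We leave open whether Markovian equilibria enjoy the faster rate, and which limited forms of interference can be tolerated.

## A Further Insights on the Objective and the Assumption

**Without the Barrier.** Let $4$ divide $T$, and let $2\le M\le2^{T/2}/(2T)$. All agents spend the first $T/2$ steps at *home*. Each then chooses one of three routes:

- alternate between two lobby states until the end;
- spend one step on a switch and return home;
- spend one step at a gate, where $\bot$ leads home and a door leads to a uniformly random one of $S-5$ absorbing states.

The door is open when the switch is occupied, so $\mathrm{OPT}_N\ge\frac18\log(S-5)$ for all $N\ge2$. If everyone chooses the lobby, the entropy is $\frac32\log2$.

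Consider a lone deviator in a sub-team of size $m$. At best, it replaces $T/2$ lobby visits by one visit to a new state and $T/2-1$ visits to home. Let $c_s$ be the total visit counts. By convexity, $\sum_sc_s\log c_s$ increases by at least
$$(\tfrac T2-1)(1+\log\tfrac{mT}2)-\tfrac T2(1+\log\tfrac{mT}4)=\tfrac T2\log2-1-\log\tfrac{mT}2>0,$$
so $U$ decreases. The lobby policy is therefore a Nash equilibrium both for $\tilde\zeta_1$ and for $J$ with $\Lambda=0$.

**Without Random Sub-Teams.** Let $M,T\ge64$ with $M$ even. From the start state, an agent moves either to a gate or to a uniformly random one of $S-4$ absorbing states. Hence $\mathrm{OPT}_1\ge(1-1/T)\log(S-4)$. At the gate, $\bot$ and a door lead to two further absorbing states, one each. The door is open only if at least $M$ agents are at the gate.

Send everyone to the gate and half of them through the door. The entropy lies in $[\log2,\log4]$, and $B\ge2L+(T-2)(2L-2)$. A deviation at the gate unbalances the two states and lowers $\Phi$. A deviation at the start closes the door. One state then has mass at least $61/64$ and at most three others are visited, so the entropy falls below $\log2$. Also $B\le TL+T$, which is no larger than before. Removing blocked agents lowers $\Phi$ further. This policy is therefore a Nash equilibrium of the full-team score for every $\Lambda\ge0$.

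**Without Monotonicity.** Use the game of Appendix B.4 with one round, $D=2$, $q=1/2$ and $\ell=\lfloor T/32\rfloor\ge3$. Give the prize class $S-8$ states, entered uniformly at random. Open door $j$ only if $(\text{scout},j)$ is the *only* occupied scout state.

Each of two centralized agents reaches the prize with probability $1/4$, so $\mathrm{OPT}_2\ge\frac7{32}\log(S-8)$. A decentralized runner passes each stage with conditional probability at most $1/2$. Hence $\tilde\zeta_\infty\le\log16+2^{-\ell}\log S$ for decentralized teams of every size.

## B Proofs of the Main Theoretical Results

### B.1 Three Lemmas

The *nominal trajectory* of a decentralized policy is the trajectory it would follow if all pairs were open. Given the policies, draw the agents' nominal trajectories independently.

For $I\subseteq[M]$, call every agent of $I$ *live in $I$* at time $1$. A live agent remains live at time $t+1$ if its nominal pair at time $t$ lies in $O_t(n^I)$, where $n^I$ counts the live agents. This constructs all the profiles $n^I$ on one probability space. We construct the true profile $n$ on the same space: each agent follows its nominal trajectory until it is first blocked and uses fresh randomness afterwards.

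**Lemma B.1 (Coupling).** *If $I\subseteq I'$, an agent live in $I$ at time $t$ is live in $I'$ at time $t$. Moreover, $n^I\le n^{I'}\le n$.*

*Proof.* If the first claim holds up to time $t$, then $n^I\le n^{I'}$ up to time $t$. Hence $O_t(n^I)\subseteq O_t(n^{I'})$, and the claim holds at $t+1$. The same induction shows that an agent live in $I'$ at time $t$ has not been blocked before $t$ in the true episode. ∎

**Lemma B.2 (Adding One Agent).** *Let $w,y$ be real profiles with $\sum_sw_t(s)\le m\le M-1$ and $\sum_sy_t(s)\le1$ for all $t$. Then $0\le b_w\le L$ and*
$$M\,[\Phi(w+y)-\Phi(w)]\ge\sum_{t,s}y_t(s)\,r^w_t(s).$$
*With $\kappa_m=\log\frac M{m+S}$, every distribution $d$ on $\mathcal S$ satisfies $\langle d,b_w\rangle\ge H(d)+\kappa_m$. Finally,*
$$\frac1M\sum_{m=0}^{M-1}\kappa_m\ge1-\frac{2SL}M.$$

*Proof.* The range of $b_w$ follows from $0\le x(w)(s)\le1-1/M$. The function $z\log(e/z)$ is concave with derivative $-\log z$, and $x(y)(s)\le1/M$. Hence $U$ increases by at least $\langle x(y),b_w\rangle$. Since $\log_2(1+z)\ge z$ on $[0,1]$, the barrier increases by at least $\sum_{t,s}y_t(s)/(1+w_t(s))$. This proves the first inequality.

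The second is Gibbs' inequality, because $\sum_s(x(w)(s)+1/M)\le(m+S)/M$. For the third, put $a=S/M$. The average is at least
$$-\int_0^1\log(z+a)\,dz=1-\log(1+a)-a\log(1+1/a)\ge1-2aL.\qquad∎$$

Fix a centralized policy for $N$ agents. Let $g$ be its random profile and $d^*$ its expected mixture distribution. The *imitator* draws $j\in[N]$ uniformly and privately simulates the centralized team. It uses its own states as those of member $j$, samples the other members' moves itself, and plays the actions prescribed for $j$.

The imitator is a mixture of policies in $\Pi$. When it follows its nominal trajectory $(s_t,a_t)$, the simulated episode has the law of the centralized episode and is independent of $j$. We also write $g$ for the simulated profile.

**Lemma B.3 (First Shortfall).** *Let $u$ be an integer profile, $b:\mathcal S\to[0,L]$ and $c\ge0$. Let $\theta$ be the first time with $g_\theta\not\le u_\theta$, or $\theta=T$ if there is none.*

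*(a) We have $(s_t,a_t)\in O_t(u)$ for all $t<\theta$, and*
$$\mathbb E\sum_{t\le\theta}\Big[\frac{b(s_t)}T+\frac c{1+u_t(s_t)}\Big]\ \ge\ \langle d^*,b\rangle+\Big(\frac cN-L\Big)\Pr(g\not\le u).$$

*(b) Some deterministic Markovian policy uses only pairs in $O(u)$, and its nominal trajectory satisfies the same inequality with the sum taken over all $t\le T$.*

*Proof.* (a) For $t<\theta$, monotonicity gives $(s_t,a_t)\in O_t(g)\subseteq O_t(u)$. The full sum $\sum_{t\le T}b(s_t)/T$ has mean $\langle d^*,b\rangle$. Truncating it at $\theta$ loses at most $L$, and loses nothing if $g\le u$.

Now condition on a simulated episode with $g\not\le u$. Some state $s$ has $g_\theta(s)\ge1+u_\theta(s)$. Member $j$ is in $s$ at time $\theta$ with probability at least $(1+u_\theta(s))/N$. The second term thus contributes at least $c/N$ in conditional expectation.

(b) Follow the imitator before $\theta$ and play $\bot$ from then on. This policy uses only pairs in $O(u)$, and the added terms are nonnegative. The single-agent MDP restricted to $O(u)$ has a deterministic Markovian optimal policy. ∎

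### B.2 Proofs of Theorem 4.1 and Theorem 6.1(a)

**Reduction to Marginal Contributions.** Fix $i$, and let $I$ be the set of its predecessors in a uniformly random order of $[M]$. Then $|I|$ is uniform on $\{0,\dots,M-1\}$. Define
$$\psi_i=\mathbb E\,[\Phi(n^{I\cup\{i\}})-\Phi(n^I)].$$
Both $J$ and $\psi_i$ give the weight $(m-1)!(M-m)!/M!$ to each set of size $m$ that contains $i$. The other sets do not involve $\pi^i$. Hence an allowed deviation of agent $i$, or a mixture of such deviations, raises $\psi_i$ by at most $\varepsilon/M$.

Telescoping and Lemma B.1 give
$$\sum_i\psi_i(\sigma)=\mathbb E\,\Phi(n^{[M]})\le\mathbb E\,\Phi(n)\le1+\tilde\zeta_1(\sigma)+\frac{2KSTL^2}M.\tag{3}$$

**General Deviations.** Let agent $i$ switch to the imitator, and write $\psi_i'$ for its new contribution. Condition on $I$ and on $u=n^I$, which are independent of the simulation. By Lemmas B.1 and B.3(a), the imitator is live in $I\cup\{i\}$ at all times $t\le\theta$. Hence $n^{I\cup\{i\}}\ge u+y$, where $y$ is the indicator of its visits up to $\theta$.

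Apply Lemma B.2, then Lemma B.3(a) with $b=b_u$ and $c=\Lambda$, and average. This gives
$$M\psi_i'\ \ge\ H(d^*)+1-\frac{2SL}M+\Big(\frac{2KL}N-L\Big)\Pr(g\not\le n^I).$$
Let $\rho=\Pr(g\not\le n)$, where $n$ is the true profile under $\sigma$ and $g$ is independent of it. By Lemma B.1, $\Pr(g\not\le n^I)\ge\rho$. Also $2KL/N-L\ge KL/N$. Summing $\psi_i(\sigma)\ge\psi_i'-\varepsilon/M$ over $i$ and using (3), we obtain
$$\tilde\zeta_1(\sigma)\ \ge\ H(d^*)+\frac{KL}N\rho-\frac{4KSTL^2}M-\varepsilon.\tag{4}$$
Dropping the term in $\rho$ and optimizing over the centralized policy proves the first claim of Theorem 4.1.

For Theorem 6.1(a), we may assume $S\le M$, since the bound is otherwise vacuous. Then $\tilde\zeta_1\le L$, and (4) gives $\rho\le(1+\varepsilon)N/K+4NSTL/M$. Every monotone task satisfies $\mathbb Ef(n)\ge\mathbb Ef(g)-\rho$, which proves the claim.

**Markovian Deviations.** Let $\eta=N/K$. If $ST\eta\ge1$, the claimed loss is at least $L+S/M\ge\log S$, and there is nothing to prove. Assume $ST\eta<1$, fix $i$, and write $v=n^I$.

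We define a deterministic profile $u$ and decreasing events $G_t$, starting from the sure event $G_0$. Let $u_t(s)$ be the smallest integer $z\ge0$ with
$$\Pr(G_{t-1}\cap\{v_t(s)\le z\})>\eta,$$
and let $G_t=G_{t-1}\cap\{v_t\ge u_t\}$. By minimality and a union bound, $\Pr(G_t)\ge1-St\eta$. In particular $\Pr(G_{t-1})>\eta$, so each $u_t(s)$ exists.

Put $\bar b(s)=\mathbb E[\mathbf 1_{G_T}b_v(s)]$. Then $\bar b\ge\mathbb E\,b_v-ST\eta L$. Since $\Lambda\eta=2NL$,
$$\mathbb E\,[\mathbf 1_{G_{t-1}}r^v_t(s)]\ \ge\ \frac{\bar b(s)}T+\frac{2NL}{1+u_t(s)}.$$
Let agent $i$ switch to the policy of Lemma B.3(b), with $b=\bar b$ and $c=2NL$. It uses only pairs in $O(u)$, so it is live at time $t$ on $G_{t-1}$. Its nominal trajectory is independent of $v$. Apply Lemma B.2 to its visits at the times $t$ for which $G_{t-1}$ holds. We get
$$M\psi_i'\ge\langle d^*,\bar b\rangle\ge H(d^*)+1-\frac{2SL}M-\frac{NSTL}K.$$
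Summing over $i$ and using (3) completes the proof. ∎

### B.3 Proof of Corollary 4.2

(a) For each fixed $N$, Theorem 4.1 gives $\liminf_M\tilde\zeta_1(\sigma_M)\ge\mathrm{OPT}_N$. The claim follows because $\tilde\zeta_1(\sigma_M)\le\mathrm{OPT}_M\le\sup_N\mathrm{OPT}_N$.

(b) Let $\mathcal V$ be the set of pairs $(t,s)$ that some team, of any size, visits with positive probability. Let $u^\star$ equal $k$ on $\mathcal V$ and $0$ elsewhere. The open pairs of every team lie in $O(u^\star)$ almost surely. Hence each element of $\mathcal V$ is visited with positive probability by the nominal trajectory of a Markovian policy restricted to $O(u^\star)$. Let $p$ be the minimum over $\mathcal V$ of the best such probability.

In a team of $N$ agents, assign $\nu=\lceil(2k+8\log(STN))/p\rceil$ agents to the best policy for each element of $\mathcal V$. By a Chernoff bound, their nominal profile dominates $u^\star$ with probability at least $1-1/N$. Let the remaining agents run the imitator of an arbitrary centralized team of size $M$, with expected mixture distribution $d^*$.

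On the domination event, nobody is blocked, by induction on time. This event is independent of the imitators' nominal trajectories. The expected mixture distribution therefore dominates $(1-ST\nu/N)(1-1/N)\,d^*$ coordinatewise. Since $H$ is concave and nonnegative,
$$\mathrm{OPT}_N\ge\mathrm{OPT}_M-\frac{ST\nu+1}N\log S.$$
This also holds trivially if $N<ST\nu$. Apply Theorem 4.1 with $K=N=\lceil\sqrt{kM/p}\rceil$. ∎

### B.4 Proofs of Theorem 4.3 and the Converse in Theorem 6.1

Set
$$D=\frac S5,\qquad\tau=\Big\lfloor\frac T{32\ell}\Big\rfloor,\qquad\delta=\min\Big\{\frac1{12},\frac{(N-1)D\tau}{12M}\Big\},\qquad q=\frac\delta{(N-1)\tau}.$$
Then $\delta\ge\min\{1/12,\ NST/(7680M\ell)\}$ and $Mq\le D/12$. It suffices to prove gaps of $\delta/3$.

**The Game.** A state consists of a class (hub, scout, runner, out or prize) and a label in $[D]$. Agents start in the hub with uniform labels. States change only as described below, and every action except *pass* is always open.

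The first phase has $\tau$ rounds. In the first step of a round, each hub agent becomes a scout with probability $q$. In the second, each hub agent may choose to become a runner. Then come $\ell$ stages of three steps each:

1. Every scout receives a fresh uniform label.
2. Every runner chooses its own label.
3. A runner with label $j$ may play *pass*, which is open exactly when $(\text{scout},j)$ is occupied. A runner that does not pass moves to the class out.

In the last step of the round, runners that pass move to the class prize, and scouts move to the class out. The first phase occupies $1+\tau(3\ell+2)\le T/8$ time indices. In the second phase, prize agents stay in place, and every other agent moves at each step to a non-prize state of its choice.

**Centralized Team.** Wait for the first round with a scout. Then let all remaining hub agents run, copying the label of the lowest-indexed scout at each stage.

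Draw each agent's $\tau$ scout coins in advance. An agent reaches the prize if all its own coins fail and some other agent's coin succeeds. This has probability at least $(1-\delta)(1-e^{-\delta})\ge\delta/2$. It reaches the prize only if another agent's coin succeeds, which has probability at most $\delta$. The expected prize mass $z$ therefore lies in $[7\delta/16,\delta]$.

By symmetry of the labels, the prize mass is spread uniformly, and the first phase gives each non-prize state mass at most $1/(8D)\le(1-z)/(4D)$. In the second phase, let the non-prize agents sample states in proportion to their deficits from $(1-z)/(4D)$. The non-prize mass is then uniform too. Since $z\le1/12$,
$$\mathrm{OPT}_N\ge\log(4D)+h(z)-z\log4\ge\log(4D)+z\log\frac1{4z}\ge\log(4D)+\frac{7\delta}{16}.$$

**Decentralized Team.** The number of scouts in a round is stochastically dominated by $\mathrm{Bin}(M,q)$. It exceeds $D/2$ with probability at most $(e/6)^{D/2}\le2^{-\ell}$.

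When a runner chooses its label, its information is independent of the scouts' fresh labels. This includes the open sets seen so far and any shared randomness. In a round with at most $D/2$ scouts, it therefore passes each stage with conditional probability at most $1/2$. Each agent runs at most once. So the probability that anyone reaches the prize is at most
$$(M+\tau)2^{-\ell}\le\xi:=(M+T)^{-3},$$
and $\tilde\zeta_\infty\le\log(4D)+h(\xi)$.

The hypotheses imply $T\ge2500$ and $D\ge12$, and hence $\delta\ge1/(M+T)$. Thus $h(\xi)\le2\sqrt\xi\le\delta/25$. The entropy gap is at least $7\delta/16-\delta/25\ge\delta/3$. For the task of reaching the prize class, the gap is at least $\delta/2-\xi\ge\delta/3$. ∎

### B.5 Proofs of Theorem 5.1 and Theorem 6.1(b)

We use one external result (Jin et al., 2020). In an unknown episodic tabular MDP with known rewards in $[0,1]$, a deterministic Markovian $\epsilon'$-optimal policy can be found with probability at least $1-\beta'$, using $\mathrm{poly}(S,A,T,1/\epsilon',1/\beta')$ episodes and time. We rescale the rewards, which lie in $[0,L+\Lambda]$, and treat uncertified actions as copies of $\bot$.

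**Parameters.** Let $\beta'=\beta/(5M)$ and $\alpha=1/(4M(1+\Lambda T))$. Let $Q'$ bound the number of episodes that the single-agent learner needs for accuracy $1/(2M)$ and failure probability $\beta'$. Set
$$\eta=\frac1{SAT}\min\Big\{\frac{\beta'}{Q'},\frac\alpha{2M}\Big\}.$$
Choose $Q$ and $C\ge2$ such that
$$SAT(1-\eta)^Q\le\beta',\qquad2STe^{-Q\alpha^2/(2M^2)}\le\beta',\qquad QSTe^{-C/8}\le\beta'.$$
The first two conditions hold for some $Q=\mathrm{poly}(S,A,T,M,1/\beta,C)$. The third then holds when $C$ is a sufficiently large constant multiple of $\log(SATM/\beta)$.

**Invariant.** Let $\bar n$ be the nominal profile of the current team, which uses only pairs in $R$. By induction on time, an episode is clean exactly when $R_t\subseteq O_t(\bar n)$ for all $t$, and in that case $n=\bar n$. Adding an agent restricted to $R$ increases $\bar n$, so it preserves this event.

We maintain that the probability of an unclean episode is at most $\eta$ times the number of triples $(t,s,a)$ added to $R$ so far. In particular, it is at most $SAT\eta$.

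**One Iteration.** Condition on the earlier iterations. Let $w^m=\mathbb E\,\bar n$ for the first $m$ agents, and let $u^m=\lfloor w^m/C\rfloor$. Each entry of $\bar n$ is a sum of independent Bernoulli variables. Wherever $u^m\ge1$, we have $w^m\ge C$ and $u^m\le w^m/2$. A Chernoff bound gives
$$\Pr(\bar n\not\ge u^m)\le STe^{-C/8}.\tag{5}$$
Each of the following fails with probability at most $\beta'$.

1. *The invariant survives step 2.* If the event that an episode is clean and a given triple is closed has probability above $\eta$, that triple is added with probability at most $(1-\eta)^Q$. Every other triple raises the probability of an unclean episode by at most $\eta$.
2. *After step 2, $R\supseteq O(u^m)$.* This holds if all $Q$ nominal profiles dominate $u^m$, so (5) applies.
3. *$\|\hat w-w^m\|_\infty\le\alpha$.* The bias is at most $M\cdot SAT\eta\le\alpha/2$, and Hoeffding's inequality bounds the rest.
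4. *Agent $m+1$ is never blocked in step 3.* This holds if the first $m$ agents' nominal trajectories keep $R$ open in all $Q'$ episodes. The learner's run then coincides with a run in the single-agent MDP restricted to $R$.
5. *That single-agent run succeeds.*

A union bound shows that all five hold in every iteration with probability at least $1-\beta$. We work on this event.

**Progress.** By (2), replacing $\hat w$ by $w^m$ changes any return by at most $\alpha(1+\Lambda T)=1/(4M)$. Hence $\pi^{m+1}$ is $(1/M)$-optimal for $r^{w^m}$ among policies restricted to $R$.

Since $1+w^m\le2C(1+u^m)$, Lemma B.3(b) applies with $c=\Lambda/(2C)=2KL$. Let $\rho'=\Pr(g\not\le u^M)$, and note that $u^m\le u^M$. Lemma B.2, with $y$ the nominal occupancy of $\pi^{m+1}$, gives
$$M\,[\Phi(w^{m+1})-\Phi(w^m)]\ge H(d^*)+\kappa_m+\frac{KL}N\rho'-\frac1M.$$
Sum over $m$ and use $\Phi(w^M)\le1+H(x(w^M))+4CKSTL^2/M$. This yields, for every centralized policy of $N\le K$ agents,
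$$H(x(w^M))\ \ge\ H(d^*)+\frac{KL}N\rho'-\frac{7CKSTL^2}M.\tag{6}$$

**A Single Trial.** The vector $X=x(\bar n)$ is an average of $M$ independent probability vectors, so $\operatorname{Var}X(s)\le\mathbb EX(s)/M$. Bounding KL divergence by $\chi^2$ divergence gives
$$H(\mathbb EX)-\mathbb EH(X)=\mathbb E\,\mathrm{KL}(X\,\|\,\mathbb EX)\le\sum_{s:\,\mathbb EX(s)>0}\frac{\operatorname{Var}X(s)}{\mathbb EX(s)}\le\frac SM.$$
The true profile differs from $\bar n$ with probability at most $1/M$, which costs at most $(\log S)/M$. Since $\mathbb EX=x(w^M)$, inequality (6) proves Theorem 5.1.

For Theorem 6.1(b), assume $S\le M$ as before. Then (6) gives $\rho'\le N/K+7CNSTL/M$. By (5) with $m=M$ and the invariant, $n\ge u^M$ except with probability $2/M$. Therefore $\Pr(g\not\le n)\le N/K+9CNSTL/M$, and the claim follows for every monotone task. ∎
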